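Claude

*Autonomous unpublished manuscript*

УДК 519.85

# Gradient methods under the Polyak–Łojasiewicz condition with relative gradient error: the critical localization radius and its oracle cost

**Abstract.** We minimize an $L$-smooth function satisfying the Polyak–Łojasiewicz condition with constant $\mu$, using gradients with relative error $\alpha\in[0,1)$. Let $\Delta$ bound the initial gap and let $\kappa=L/\mu$. We show that $R_\alpha=\sqrt{2\Delta/(\mu(1-\alpha^2))}$ is the smallest distance from the starting point within which a dimension-free method can guarantee arbitrarily accurate solutions. For large $\kappa$ and small $\varepsilon$, finding a point with gap $\varepsilon\Delta$ within this distance, by a deterministic method without function values, has dimension-free complexity
$$\Theta\Big(\kappa\ln\frac1\varepsilon+\frac{\alpha^2}{1-\alpha^2}\,\frac{\kappa}{\sqrt\varepsilon}\Big).$$
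Any fixed $\alpha>0$ therefore rules out linear convergence at this radius. In Hilbert space, randomization does not restore it. With exact function values, $O\big(\frac{\kappa}{1-\alpha^2}\ln\frac1\varepsilon\big)$ iterations suffice, each using at most one inexact gradient and $O(\ln\frac1\varepsilon)$ values.

## 1. Introduction

First-order methods suit large-scale problems because their guarantees need not depend on the dimension. For nonconvex problems, a standard source of such guarantees is the Polyak–Łojasiewicz (PL) condition [1, 2]. Under it, gradient descent reduces the gap by a factor $\varepsilon$ in $O(\kappa\ln(1/\varepsilon))$ steps, and this order is optimal for deterministic methods [3].

A PL function may have many minimizers, and the condition is often known only near the starting point. It is therefore important to know how far a method moves. A minimizer always exists within the distance $R_0=\sqrt{2\Delta/\mu}$ [2]. For exact gradients, trajectory bounds of this order were obtained in [4, 5]. Chatterjee [6] showed that the PL condition on a ball of any radius larger than $R_0$ suffices, with a step size that shrinks with the margin. Cortild and Ketels [7] recently sharpened the one-step analysis of gradient descent.

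The gradient is often inexact. For additive errors, the distance from the starting point was studied in [8]. Relative errors go back to [9, 10]. Recent work on them includes adaptive methods [11] and lower bounds on the convergence rate for convex quadratics [12].

Our starting point is the paper of Puchinin and Stonyakin [13]. Their adaptive methods combine gradients of relative error $\alpha<1/2$ with exact function values. Besides linear convergence, their Theorem 1 gives
$$\|\hat x-x^0\|\le\frac{4\kappa}{(1-2\alpha)^2}\sqrt{\frac{2\Delta}{L_{min}}},\tag{1}$$
where $L_{min}\in[\mu,L]$ is a parameter of the method. They use this bound to extend their results to locally PL functions.

In this paper we determine how far (1) can be improved by any method, and what the improvement costs. No dimension-free method can go below $R_\alpha=R_0/\sqrt{1-\alpha^2}$ (Theorem 1). The main result, Theorem 2, concerns methods without function values that must return a point within $(1+\delta)R_\alpha$. Put
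$$\sigma=\delta+\sqrt\varepsilon,\qquad T=\frac{\kappa\alpha^2}{(1-\alpha^2)\sigma}.\tag{2}$$
For $\kappa\ge4$ and $\sigma\le\alpha/50$, such methods need $\Omega(T)$ queries in Hilbert space if they are deterministic, and $\Omega(\sqrt T)$ if they are randomized. Theorem 3 matches the deterministic bound up to an additive term logarithmic in $1/\varepsilon$. Theorem 4 shows that, with exact values, logarithmically many iterations suffice even for $\delta=0$. Function values, which serve in [13] to tune parameters, thus give an exponential saving at the critical radius.

The closest separation known to us is that of Chewi, Bubeck and Salim [14], for stationary points of functions of one variable. Like them, we hide increases of the function between the queries and locate such increases by bisection. Here the increases must be hidden without weakening the PL condition at all, and the relative error makes this possible.

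## 2. Problem statement and basic notions

Let $H$ be $\mathbb R^n$ or $\ell_2$, with standard basis $e_1,e_2,\dots$ We minimize a differentiable function $f:H\to\mathbb R$ with minimal value $f^*$. We assume that $f(x^0)-f^*\le\Delta$ and that, for some $L\ge\mu>0$ and all $x,y$,
$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad \|\nabla f(x)\|^2\ge2\mu(f(x)-f^*).$$
The available gradient satisfies
$$\|\tilde\nabla f(x)-\nabla f(x)\|\le\alpha\|\nabla f(x)\|,\qquad\alpha\in[0,1).\tag{3}$$
We call such a pair $(f,\tilde\nabla f)$ an *instance*.

**Definition 1.** For $\varepsilon\in(0,1)$ and $\delta\ge0$, a point $\hat x$ is an *$(\varepsilon,\delta)$-solution* if
$$f(\hat x)-f^*\le\varepsilon\Delta\quad\text{and}\quad\|\hat x-x^0\|\le(1+\delta)R_\alpha .$$

**Definition 2.** A *method with $N$ queries* knows $L,\mu,\alpha,\Delta,\varepsilon,\delta$. It chooses $N$ query points in $H$, and then an output, as arbitrary measurable functions of the previous answers. A randomized method may also use a random seed. The answer at $x$ is $\tilde\nabla f(x)$ for a *gradient-only* method, and $(f(x),\tilde\nabla f(x))$ for a method *with values*.

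The queries need not lie in the ball of Definition 1 or in the span of earlier answers.

Replacing $f$ by $f(x^0+R_0\,\cdot)/(2\Delta)$, we assume in all algorithms and proofs that
$$x^0=0,\qquad\mu=1,\qquad L=\kappa,\qquad\Delta=\tfrac12 .$$
Then $R_\alpha=1/c$, where $c:=\sqrt{1-\alpha^2}$.

Fix a level $\bar f\ge f^*$, equal to $f^*$ unless stated otherwise, and put $F=\sqrt{2(f-\bar f)_+}$. Then $F(0)\le1$ and $\|\nabla f\|\ge F$. Where $F>0$, we have $\nabla F=\nabla f/F$, so $\|\nabla F\|\ge1$. If $F(y)>0$, smoothness gives
$$F(y)^2\le F(x)^2+2\langle\nabla f(x),y-x\rangle+\kappa\|y-x\|^2.\tag{4}$$
If also $F(x)>0$, the inequality $2F(x)F(y)\le F(x)^2+F(y)^2$ turns (4) into
$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac{\kappa}{2F(x)}\|y-x\|^2.\tag{5}$$

Let $d(x)=-\tilde\nabla f(x)/\|\tilde\nabla f(x)\|$, with $d(x)=0$ if $\tilde\nabla f(x)=0$. By (3), the latter happens only when $\nabla f(x)=0$. Squaring (3) gives
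$$2\langle\nabla f,\tilde\nabla f\rangle\ge\|\tilde\nabla f\|^2+c^2\|\nabla f\|^2\ge2c\|\tilde\nabla f\|\|\nabla f\|,$$
and hence
$$\langle\nabla f(x),d(x)\rangle\le-c\|\nabla f(x)\|.\tag{6}$$

## 3. Lower bounds

Both constructions hide a direction from the method, a classical device of Nemirovsky and Yudin [15].

### 3.1. Lower bound on the localization radius

Fix $\gamma\in(0,1)$ and a method with values that makes $N$ queries. Let $n=\lceil N+12(N+1)/(c\gamma)^2\rceil$. Let $w$ be uniform on the unit sphere of $E=\operatorname{span}(e_2,\dots,e_{n+1})$, and put
$$a=ce_1+\alpha w,\qquad f(x)=\tfrac12(1-\langle a,x\rangle)^2,\qquad\tilde\nabla f(x)=-(1-\langle a,x\rangle)\,ce_1 .$$
Since $\|a\|=1$, this is an instance. The answer at $x$ depends on $w$ only through $\langle w,x\rangle$.

Orthonormalize, in order, the $E$-components of the queries and of the output. Whenever a component is linearly dependent on the vectors already chosen, add an arbitrary new direction of $E$ instead. This gives vectors $q_1,\dots,q_{N+1}$, where $q_i$ is determined by the seed and the numbers $\langle w,q_j\rangle$, $j<i$.

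Given these data, the part of $w$ orthogonal to $q_1,\dots,q_{i-1}$ is uniform on a sphere of radius at most 1 in dimension $n-i+1$. So $Z=\sum_i\langle w,q_i\rangle^2$ has mean at most $(N+1)/(n-N)$. By Markov's inequality, $\sqrt Z<c\gamma/2$ with probability at least $2/3$. On this event, $\|\hat x\|\le(1-\gamma)/c$ implies
$$1-\langle a,\hat x\rangle\ge1-c\|\hat x\|-\sqrt Z\,\|\hat x\|>\gamma/2 .$$
Fixing $w$ by averaging, we obtain the following theorem.

**Theorem 1.** *Let $\gamma\in(0,1)$ and $\dim H\ge N+2+\frac{12(N+1)}{(1-\alpha^2)\gamma^2}$. For every method with $N$ queries, possibly randomized and with values, there is an instance with a convex quadratic $f$ on which, with probability at least $2/3$,*
$$\|\hat x-x^0\|>(1-\gamma)R_\alpha\quad\text{or}\quad f(\hat x)-f^*>\gamma^2\Delta/4 .$$

**Remark 1.** Removing $\kappa$ from (1) takes only the standard trajectory argument [4, 5]. The acceptance test of Algorithm 1 in [13] gives
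$$f(x^k)-f(x^{k+1})\ge\tfrac{1-2\alpha}{2}F(x^k)\|x^{k+1}-x^k\|.$$
The left side is at most $F(x^k)(F(x^k)-F(x^{k+1}))$, so that trajectory has length at most $2R_0/(1-2\alpha)$. The difficulty studied below arises only as the radius approaches $R_\alpha$.

### 3.2. Lower bound on the number of queries without function values

Let $\kappa\ge4$ and $\sigma\le\alpha/50$, with $\sigma$ and $T$ given by (2). We build a function for which $F$ decreases along the axis $e_1$ at a rate barely above $c$. The exception is a set of narrow strips, in which $F$ falls behind by $2\sigma$ in total. Outside the strips, the answers will reveal neither their position nor the hidden direction.

**The function.** Put $\ell=2\sigma\le0.04$ and $\eta=5\sigma\le\alpha/10$. Define $\varphi\in(0,\pi/2)$ by $\cos\varphi=c/\sqrt{1-\eta^2}$. Then
$$\sin^2\varphi+\eta^2\cos^2\varphi=\alpha^2,\qquad\tan^2\varphi=\frac{\alpha^2-\eta^2}{c^2}\ge0.99\,\frac{\alpha^2}{c^2}.\tag{7}$$
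For a unit vector $w\perp e_1$, write $x_1=\langle e_1,x\rangle$ and $y=\langle w,x\rangle$. Introduce the rotated coordinates
$$u=x_1\cos\varphi+y\sin\varphi,\qquad v=x_1\sin\varphi-y\cos\varphi .$$

Let $\chi(t)$ equal $0$ for $t\le0$, $2t^2$ on $[0,\frac12]$, $1-2(1-t)^2$ on $[\frac12,1]$, and $1$ for $t\ge1$. Then $0\le\chi'\le2$, and $|\chi''|\le4$ almost everywhere.

Put $W=\frac12\tan\varphi$ and consider the $M$ open cells $I_i=((i-1)W/M,\ iW/M)$. For a set $S\subset\{1,\dots,M\}$ of size $K\ge1$ and a number $b\in[1-\sigma/4,1]$, define
$$\psi(v)=\frac\ell K\sum_{i\in S}\chi\Big(\frac{Mv}{W}-i+1\Big),$$
$$G=b+\ell-u-\chi(u+1)\,(\ell-\psi(v)),\qquad f=\tfrac12(G_+)^2.\tag{8}$$
The function $\psi$ is nondecreasing, equals $0$ for $v\le0$, and equals $\ell$ for $v\ge W$. Its derivative vanishes outside the cells $I_i$, $i\in S$.

We have $f^*=0$, $F=G_+$ and $F(0)=b\le1$. Moreover,
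$$-1-2\ell\le G_u\le-1.\tag{9}$$
Hence $\|\nabla f\|\ge G_+$, which is the PL condition with $\mu=1$.

**Smoothness.** The map $\nabla f=G_+\nabla G$ is locally Lipschitz in $(u,v)$, so it suffices to bound its derivative almost everywhere in this plane. With $\Lambda=\ell M^2/(KW^2)$, we have
$$|G_v|\le2\sqrt{\Lambda\ell},\qquad|G_{uu}|\le4\ell,\qquad|G_{uv}|\le4\sqrt{\Lambda\ell},\qquad|G_{vv}|\le4\Lambda .$$
Thus $\|\nabla^2G\|\le4(\ell+\Lambda)$. For $u<-1$ this Hessian vanishes, and for $u\ge-1$ we have $G\le2+\ell$. Therefore
$$\|\nabla^2f\|\le(1+2\ell)^2+4\Lambda\ell+4(2+\ell)(\ell+\Lambda)\le2+9\Lambda .$$
By (7), $\Lambda\le8.1\,\kappa M^2/(KT)$. Since $\kappa\ge4$, the function $f$ is $\kappa$-smooth whenever
$$M^2\le KT/150.\tag{10}$$

**The inexact gradient.** For $\zeta>0$, let $Q(\zeta)$ be the largest integer power of $1+\sigma/2$ not exceeding $\zeta$. For $\zeta\le0$, let $Q(\zeta)=0$. Define the *default answer*
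$$g_b(x)=-Q(\zeta)\cos\varphi\;e_1,\qquad\zeta=b+\ell-x_1\cos\varphi .$$
It depends on neither $w$ nor $S$. Set $\tilde\nabla f(x)=g_b(x)$ if this vector satisfies (3), and $\tilde\nabla f(x)=\nabla f(x)$ otherwise. Under (10), this defines an instance. It has the following two properties.

**(A)** *If $y=0$ and $x_1\sin\varphi\notin\bigcup_{i\in S}I_i$, then $\tilde\nabla f(x)=g_b(x)$. If also $\zeta\ne0$, the same holds for this $x_1$ and all sufficiently small $|y|$.*

**(B)** *If $x_1\le(1+\delta)/c$, then $G>\sqrt\varepsilon$ for this $x_1$ and all sufficiently small $|y|$, including $y=0$.*

To prove them, let $y=0$. Then $v=u\tan\varphi$ and $\zeta=b+\ell-u$. Since $u\ge\frac12$ implies $\psi(v)=\ell$, we get
$$G=\zeta\ \text{ if }u\ge\tfrac12,\qquad 0.495<\zeta-\ell\le G\le\zeta\ \text{ if }u<\tfrac12 .\tag{11}$$

For (A), suppose first that $\zeta\le0$. Then $\nabla f(x)=0=g_b(x)$, and if $\zeta<0$, the function $f$ vanishes near $x$.

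Now let $\zeta>0$. Since $\psi'(v)=0$, we have $\nabla f(x)=-m(\cos\varphi\,e_1+\sin\varphi\,w)$ with $m=G|G_u|>0$. By (9) and (11),
$$(1-\sigma/2)(1-4\sigma)\le Q(\zeta)/m\le1+\ell/0.495 .$$
So $|Q(\zeta)-m|<\eta m$, and (7) gives
$$\|g_b(x)-\nabla f(x)\|^2=(Q(\zeta)-m)^2\cos^2\varphi+m^2\sin^2\varphi<\alpha^2m^2 .$$
This inequality is strict, $\nabla f$ is continuous, and $g_b$ does not depend on $y$. This proves (A).

For (B), note that $u\le(1+\delta)(1+\eta^2)\le1+\delta+0.51\sigma$. If $u\ge\frac12$, then $G=\zeta\ge1.24\sigma-\delta>\sqrt\varepsilon$. Otherwise $G>0.495>\sqrt\varepsilon$. Continuity gives (B).

In both properties, the allowed size of $|y|$ does not depend on $w$, because (8) involves only $x_1$ and $y$.

**Deterministic methods.** Let $1\le N\le T/600$. Take $b=1$, $M=2N$ and $K=N$, so that (10) holds. Run the method on the default answers.

Each query puts $x_1\sin\varphi$ in at most one cell, so we can let $S$ consist of $N$ cells that are never hit. Choose $w$ orthogonal to $e_1$, to all queries and to the output. By (A) and induction on the queries, the run on the resulting instance coincides with the default run. By (B), its output is not an $(\varepsilon,\delta)$-solution.

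**Randomized methods.** Let $H=\ell_2$ and $1\le N\le\sqrt T/50$. Take $M=4N$ and $K=1$, so that (10) holds again.

The default answers lie in a countable set that does not depend on $b$. For each sequence of fewer than $N$ answers from this set, the first coordinate of the next query is a random variable, and it has at most countably many atoms. We can therefore fix $b$ so that $(b+\ell)/\cos\varphi$ is an atom of none of these variables. Then, almost surely, no query of the default run has $\zeta=0$.

Some cell $I_i$ is hit by the default run with probability at most $1/4$. Take $S=\{i\}$ and $w=e_j$, $j\ge2$. For each seed, the $j$-th coordinates of the $N+1$ points of the default run tend to zero as $j\to\infty$.

By (A) and (B), for almost every seed that misses $I_i$ and all large $j$, the true run coincides with the default run and fails. By Fatou's lemma, the failure probability exceeds $2/3$ for some $j$. We have proved the main result.

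**Theorem 2.** *Let $\kappa\ge4$ and $\delta+\sqrt\varepsilon\le\alpha/50$, and let $T$ be given by (2).*

1. *If $1\le N\le T/600$ and $\dim H\ge N+3$, then every deterministic gradient-only method with $N$ queries fails to return an $(\varepsilon,\delta)$-solution on some instance.*
2. *If $1\le N\le\sqrt T/50$ and $H=\ell_2$, then every randomized gradient-only method with $N$ queries fails to do so with probability greater than $2/3$ on some instance.*

**Remark 2.** The hard function depends on only two linear coordinates and satisfies the PL condition globally. Its inexact gradient is a fixed function of the query point.

## 4. Methods attaining the critical radius

### 4.1. Algorithm without function values

Algorithm 1 is normalized gradient descent with a prescribed step schedule. The number $\rho_k$ will be an upper bound on $F(x^k)$.

> **Algorithm 1.** Normalized gradient descent with a distance budget
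>
> **Input:** $\kappa,\alpha,\varepsilon,\delta$.
>
> 1. Set $k=0$, $x^0=0$, $\rho_0=1$, $\sigma=\delta+\sqrt\varepsilon$.
> 2. Set $\lambda_k=\min\{1,\ \sigma/(2\alpha^2\sqrt{\rho_k})\}$ (with $\lambda_k=1$ if $\alpha=0$) and $t_k=\lambda_kc\rho_k/(4\kappa)$.
> 3. Set $x^{k+1}=x^k+t_kd(x^k)$ and $\rho_{k+1}=\rho_k-ct_k(1-\lambda_k\alpha^2/4)$.
> 4. Set $k:=k+1$. If $\rho_k>\sqrt\varepsilon$, go to step 2.
>
> **Output:** $x^k$.

We first show that if $F(x)\le\rho$, $0<t\le\rho/(4\kappa)$ and $y=x+td(x)$, then
$$F(y)\le\rho-ct+\kappa\alpha^2t^2/\rho.\tag{12}$$
To obtain the factor $\alpha^2$, we use the gradient ascent argument of [7, Lemma 2.1].

If $F(y)=0$, then (12) is trivial. If $F(x)\le\rho/2$, then (4) and (6) give $F(y)\le3\rho/4\le\rho-ct$.

In the remaining case, $p=\|\nabla f(x)\|>\rho/2\ge2\kappa t$. Put $\nu=-\nabla f(x)/p$. By (6), we can write $td(x)=h\nu+q$, where $q\perp\nu$, $ct\le h\le t$ and $\|q\|\le\alpha t$.

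Follow the curve $\dot z=\nabla f(z)/\|\nabla f(z)\|$ from $y$ for time $h$. Along it, $F$ grows at rate at least 1 and $\|\nabla f\|\ge F(y)>0$, so the curve exists for this time. It ends at a point $z=y+h\omega$ with $\|\omega\|\le1$ and $F(z)\ge F(y)+h$.

Put $a=1+\langle\nu,\omega\rangle\ge0$. Then $\|\nu+\omega\|^2\le2a$ and $z-x=h(\nu+\omega)+q$. Hence
$$\langle\nabla f(x),z-x\rangle=-pha,\qquad\|z-x\|^2\le4h^2a+2\alpha^2t^2 .$$
Now (4) gives
$$(F(y)+h)^2\le\rho^2-2ha(p-2\kappa h)+2\kappa\alpha^2t^2\le(\rho+\kappa\alpha^2t^2/\rho)^2,$$
which proves (12). By induction, $F(x^k)\le\rho_k$ for all $k$.

Next we bound the trajectory. We have $ct_j\le\frac43(\rho_j-\rho_{j+1})$ and $\lambda_j\alpha^2\le\sigma/(2\sqrt{\rho_j})$. Therefore
$$c\sum_{j<k}t_j=1-\rho_k+\sum_{j<k}\frac{ct_j\lambda_j\alpha^2}{4}\le1-\rho_k+\frac\sigma6\int_0^1\frac{d\rho}{\sqrt\rho}=1-\rho_k+\frac\sigma3 .$$
If step $k$ is performed, then $\rho_k>\sqrt\varepsilon$ and $ct_k\le\rho_k/4$. Consequently,
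$$c\Big(\sum_{j\le k}t_j+t_k\Big)\le1-\frac{\rho_k}2+\frac\sigma3\le1+\delta.\tag{13}$$
The extra term $t_k$ shows that the auxiliary curves also stay in the ball of radius $(1+\delta)/c$.

Finally, $\rho_k-\rho_{k+1}\ge3c^2\lambda_k\rho_k/(16\kappa)$, so every step satisfies
$$1\le\frac{16\kappa}{3c^2}\int_{\rho_{k+1}}^{\rho_k}\Big(\frac1\rho+\frac{2\alpha^2}{\sigma\sqrt\rho}\Big)d\rho .$$
Summing over the steps and using $\rho_{k+1}\ge\frac34\sqrt\varepsilon$, we arrive at the following theorem.

**Theorem 3.** *For all $\alpha\in[0,1)$, $\varepsilon\in(0,1)$ and $\delta\ge0$, Algorithm 1 returns an $(\varepsilon,\delta)$-solution after at most*
$$\frac{16\kappa}{3(1-\alpha^2)}\Big(\ln\frac{4}{3\sqrt\varepsilon}+\frac{4\alpha^2}{\delta+\sqrt\varepsilon}\Big)$$
*gradient queries. Its trajectory has length at most $(1+\delta)R_\alpha$.*

We now combine the bounds for $\delta=0$. Since $1/c^2=1+\alpha^2/c^2$ and $\ln(1/\varepsilon)\le2/\sqrt\varepsilon$, Theorem 3 gives $O(\kappa\ln(1/\varepsilon)+T)$ queries for small $\varepsilon$.

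For the lower bound we also use [3, Theorems 2 and 3]. They state that, for $\kappa$ above and $\varepsilon$ below absolute constants, a deterministic dimension-free method with exact gradients needs $\Omega(\kappa\ln(1/\varepsilon))$ queries to reduce the gap of a smooth PL function by the factor $\varepsilon$.

If $\sqrt\varepsilon\le\alpha/50$ and $T\ge600$, Theorem 2 supplies the term $T$. Otherwise, for $\varepsilon\le10^{-4}$, either $T<600$ or $\alpha<50\sqrt\varepsilon\le\frac12$. In both cases $T=O(\kappa)$, so this term is absorbed by the first.

**Corollary.** *There are absolute constants $\kappa_0$ and $\varepsilon_0>0$ with the following property. For $\kappa\ge\kappa_0$, $\varepsilon\le\varepsilon_0$ and all $\alpha\in[0,1)$, the least number of queries with which a deterministic gradient-only method in $\ell_2$ finds an $(\varepsilon,0)$-solution on every instance is, up to absolute constant factors,*
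$$\kappa\ln\frac1\varepsilon+\frac{\alpha^2}{1-\alpha^2}\,\frac\kappa{\sqrt\varepsilon}.$$

**Remark 3.** For fixed $\alpha>0$ and $\kappa\ge4$, the best gap that $N$ deterministic gradient-only queries can guarantee within the radius $R_\alpha$ is thus of order $N^{-2}$. For every fixed $\delta>0$, linear convergence returns, at the additive cost $O(\kappa\alpha^2/((1-\alpha^2)\delta))$.

### 4.2. Algorithm with exact function values

Let $\delta=0$, so that $\sigma=\sqrt\varepsilon$. Suppose that the level $\bar f$ is known, so that $F$ can be evaluated. The method keeps a point $x$ and a radius $r\ge\|x\|$. Define
$$c_0=c\Big(1-\frac\sigma4\Big),\qquad\rho(r)=1+\frac\sigma4-c_0r,\qquad t(r)=\min\Big\{\frac r6,\ \frac{c_0\rho(r)}{288\kappa}\Big\},$$
and call $s(x,r)=\rho(r)-F(x)$ the *slack*.

The method tries to move radially outward. If this would lose too much slack, it finds by bisection a point where the radial direction is poor. From that point it takes a conditional gradient step on the ball, which doubles the slack. As in [16], the curvature of the ball compensates for the second-order error of this step.

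> **Algorithm 2.** Radial steps with gradient corrections
>
> **Input:** $\kappa,\alpha,\varepsilon,\bar f$.
>
> 1. Set $x=0$, $r=r_0=\sigma/(8c)$.
> 2. If $F(x)\le\sigma$, stop. Otherwise set $t=t(r)$, $\rho=\rho(r)$, $s=s(x,r)$, $q=x/r$. Call $a\in[0,t]$ *good* if $s(x+aq,\ r+a)\ge s\,(1-\frac a{2t})$.
> 3. If $t$ is good, set $(x,r):=(x+tq,\ r+t)$ and go to step 2.
> 4. Bisect $[0,t]$ exactly $\lceil\log_2(1/\sigma)\rceil$ times, keeping an interval $[a,a+h]$ whose left end is good and whose right end is not. Set $z=x+aq$.
> 5. If $F(z)\le\rho/4$, set $(x,r):=(z,\ r+t)$ and go to step 2.
> 6. Set $d=d(z)$ and $(x,r):=\big(z+3t(d-q),\ r+a-\frac t{16}\|d-q\|^2\big)$. Go to step 2.
>
> **Output:** $x$.

We call an update in step 3 or 5 an *advance*, and an update in step 6 a *correction*. We show by induction that
$$\|x\|\le r,\qquad0<r\le1/c,\qquad s(x,r)>0.\tag{14}$$
Initially this holds with $s\ge\sigma/8$.

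If the method does not stop at step 2, then $\rho>F(x)>\sigma$. Hence $\rho(r+t)>\sigma/2=\rho(1/c)$, that is, $r+t<1/c$. Since $\|q\|\le1$, every update puts the new radius in $[r-t/4,\ r+t]\subset(0,1/c)$.

An advance preserves $\|x\|\le r$ and keeps at least half of the slack. In step 3, this is the definition of a good point. In step 5, the new slack is at least $\rho-c_0t-\rho/4\ge\rho/2\ge s/2$.

Now consider a correction, with result $(x^+,r^+)$. Put $r'=r+a$ and $\theta=3t/r'\le\frac12$. Then $z=r'q$ and $x^+=r'((1-\theta)q+\theta d)$, so
$$\|x^+\|^2\le r'^2\big(1-\theta(1-\theta)\|d-q\|^2\big).$$
It follows that $\|x^+\|\le r'-\frac{3t}4\|d-q\|^2\le r^+$.

Since $a$ is good and $a+h$ is not,
$$F(z+hq)-F(z)+c_0h>\frac{sh}{2t}.$$
In particular, $F(z+hq)>\rho/4-c_0t>0$. We may therefore apply (5), which gives
$$\frac s{2t}<\langle\nabla F(z),q\rangle+c_0+\frac{2\kappa h}\rho\le\langle\nabla F(z),q\rangle+c .$$
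The last inequality holds because $h\le\sigma t$ implies $2\kappa h/\rho\le\sigma c_0/144\le c-c_0$.

By (6), $\langle\nabla F(z),d\rangle\le-c$. Therefore $\langle\nabla F(z),d-q\rangle\le-s/(2t)$. If $F(x^+)=0$, then (14) holds and the method stops. Otherwise (5) yields
$$F(x^+)\le F(z)-\frac32s+\frac{18\kappa t^2}\rho\|d-q\|^2\le F(z)-\frac32s+\frac{c_0t}{16}\|d-q\|^2 .$$
The last term equals $\rho(r^+)-\rho(r')$. Since $a$ is good, we conclude that
$$s(x^+,r^+)\ge s(z,r')+\tfrac32s\ge2s.\tag{15}$$
This completes the proof of (14).

It remains to count the iterations. Suppose that the method has made $n_1$ advances and $n_2$ corrections and does not yet stop. The slack never exceeds $5/4$, so (15) implies
$$n_2-n_1\le\log_2(10/\sigma).$$

Put $P(r)=\int_{r_0}^rd\xi/t(\xi)$. The function $t(\cdot)$ is positive and $\frac16$-Lipschitz on $(0,1/c]$. So an advance increases $P$ by at least $6/7$, and a correction decreases it by at most $6/23<2/7$. Using $c_0\ge3c/4$, we get
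$$\frac{6n_1-2n_2}7\le P(1/c)\le6\ln\frac8\sigma+\frac{288\kappa}{c_0^2}\ln\frac5{2\sigma}\le\frac{518\kappa}{c^2}\ln\frac{10}\sigma .$$
Since $n_1+n_2=\frac12(6n_1-2n_2)+2(n_2-n_1)$, the total number of iterations, including the last one, is at most $2000\,\kappa c^{-2}\ln(10/\sigma)$.

If $f^*$ is known, we take $\bar f=f^*$. Otherwise we first run Algorithm 1 with parameters $(\varepsilon/2,1)$ and let $\bar f$ be the value of $f$ at its output. Then $f^*\le\bar f\le f^*+\varepsilon\Delta/2$, and we run Algorithm 2 from $x^0$ with accuracy $\varepsilon/2$. This proves the following theorem.

**Theorem 4.** *Let $\alpha\in[0,1)$ and $\varepsilon\in(0,1)$. If $f^*$ is known, Algorithm 2 returns an $(\varepsilon,0)$-solution after at most*
$$\frac{2000\,\kappa}{1-\alpha^2}\ln\frac{10}{\sqrt\varepsilon}$$
*iterations, and all its queries lie within $R_\alpha$ of $x^0$. Each iteration uses at most one inexact gradient and $O(\ln(2/\varepsilon))$ exact values.*

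*If $f^*$ is unknown, an $(\varepsilon,0)$-solution is found with the same order of cost, after a preliminary run whose queries lie within $2R_\alpha$ of $x^0$.*

**Remark 4.** By (13) and (14), Algorithm 1 with $\delta=0$ and Algorithm 2 with known $f^*$ use the PL condition only on the closed ball of radius $R_\alpha$ around $x^0$. They therefore apply to $L$-smooth functions that satisfy it only on this ball, as in the local setting of [13, Remark 1].

**Remark 5.** If $f^*$ is known, Algorithm 2 can adapt to $L$. Smoothness enters its analysis only through (15), which the method can check. Try the guesses $1,2,4,\dots$ for $\kappa$, and restart with the next guess whenever a correction neither satisfies (15) nor reaches $F\le\sigma$. The iteration bound grows by a factor of at most 4.

## 5. Conclusion

The distance estimate (1) can be improved to $R_\alpha$ for all $\alpha<1$, and no dimension-free method can guarantee a smaller radius at all accuracies. The cost of reaching this radius depends on the oracle. With exact gradients, or with relatively inexact gradients and exact values, logarithmically many gradients in $1/\varepsilon$ suffice. With relatively inexact gradients alone, for fixed $\alpha>0$ and $\kappa\ge4$, the deterministic cost is of order $\varepsilon^{-1/2}$.

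Two questions remain open. For randomized gradient-only methods, our bounds leave a gap between $\varepsilon^{-1/4}$ and $\varepsilon^{-1/2}$. We also do not know whether the factor $\ln^2(1/\varepsilon)$ in the total number of function values in Theorem 4 is necessary.
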